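# TWO GAPS IN THE WORST-CASE SAMPLE COMPLEXITY OF TAIL PROBABILITY ESTIMATION IN REGULAR EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahn et al. (2025) estimate a tail probability $p$ to a fixed relative accuracy with $O(\log(1/p))$ samples under a Gaussian location model, $O(\log^2(1/p))$ samples under an exponential or Pareto model, and $O(1/p)$ samples under no model. We ask which other rates are possible. Consider a regular one-parameter exponential family with an increasing sufficient statistic. We show that its sample complexity, in the worst case over parameters and thresholds, is either bounded, or between the orders $\log(1/p)$ and $\log^2(1/p)$, or of order $1/p$. The last case occurs exactly when the skewness of the sufficient statistic is unbounded above. Outside the first case, no such family is asymptotically easier than the Gaussian, even in the leading constant. Every exponent of $\log(1/p)$ between 1 and 2 occurs. The classification extends to regular multiparameter families when all events are allowed, and it fails without regularity.

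## 1 INTRODUCTION

Risk assessment in insurance, finance, and climate science often calls for the probability $p_x=\mathbb P(X>x)$ of an event too rare to appear in the data. The empirical frequency needs on the order of $1/p_x$ observations to reach a fixed relative accuracy, so it is common to fit a parametric model and read off its tail.

Ahn et al. (2025) quantify the savings. They show that $O(\log(1/p_x))$ samples suffice for a Gaussian distribution with known variance. They also show that $O(\log^2(1/p_x))$ samples suffice for a Gaussian distribution with unknown variance, for the exponential distribution, and for the Pareto distribution. That models with such different tails share one rate suggests a structural cause. With the Pareto threshold known, all of them are regular exponential families. Can such a family have a rate like $\log^3(1/p_x)$ or $p_x^{-1/2}$? At the other end, can it have a rate like $\sqrt{\log(1/p_x)}$?

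In this paper, we show that the answer to both questions is no for guarantees that hold uniformly over the family. Let $N(p)$ be the number of samples that the best estimator needs, at a fixed accuracy and confidence, in the worst case over parameters and thresholds with $p_x\ge p$. For a regular one-parameter exponential family with sufficient statistic $X$, exactly one row of the following table applies.

| Property of the family | Order of $N(p)$ |
|---|---|
| The right endpoint of the support is within a bounded number of standard deviations of the mean | $1$ |
| The first row fails, and the skewness is bounded above | between $\log(1/p)$ and $\log^2(1/p)$ |
| The skewness is unbounded above | $1/p$ |

Thus, the three rates in Ahn et al. (2025) all lie on the edges of two gaps. The upper gap implies that a model which saves an unbounded factor over the naive estimator, however slowly that factor grows, already achieves the rate $\log^2(1/p)$. The reason is that an exponential family contains all of its own tilts. If one member is very skewed, a tiny tilt multiplies a tail probability while barely moving the rest of the distribution. The lower gap has a sharp constant, which the Gaussian location family attains.

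Several earlier results are close to our upper bounds. Dupuis et al. (2020) bound the parametric sensitivity of a rare-event probability through the cumulant generating function of the score, and we use their bound in Lemma 2. A two-sided bound on the skewness is the self-concordance condition of Nesterov and Nemirovskii (1994) for the log-partition function. Bubeck and Eldan (2015) verify it for log-concave laws, Ostrovskii and Bach (2021) use it to localize M-estimators, and Liu et al. (2024) study a variant of it for natural exponential families. Balkema et al. (1999) classify the limit laws of standardized tilts, whereas our families need not have a limit law. Huang et al. (2024) contrast the data needs of light- and heavy-tailed sums when the input is modeled by its empirical distribution. Our main contribution is the pair of lower bounds that create the gaps (Sections 3.2 and 3.3). To our knowledge, these bounds and the resulting classification are new.

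Section 2 sets up the problem. Section 3 proves the classification, and Section 4 extends it to several parameters. Section 5 gives examples, and Section 6 concludes.

## 2 BACKGROUND

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R$ that is not concentrated at one point. We observe i.i.d. samples of $X$ from

$$\mathbb P_\theta(dy)=e^{\theta y-\psi(\theta)}\nu(dy),\qquad \psi(\theta)=\log\int e^{\theta y}\nu(dy),\qquad \theta\in\Theta:=\{\psi<\infty\}.$$

Unless stated otherwise, the family is *regular*, meaning that $\Theta$ is nonempty and open. A strictly increasing transformation preserves tail events, so this setting covers any strictly increasing sufficient statistic. The logarithm of a Pareto variable is an example.

The mean, variance, and skewness are $m=\psi'$, $\sigma^2=\psi''>0$, and $\gamma=\psi'''/\sigma^3$. Let $\omega\le\infty$ be the right endpoint of the support, and define

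$$\kappa:=\max\Big\{0,\ \sup_{\theta}\gamma(\theta)\Big\},\qquad k:=\frac{\kappa}{2},\qquad b:=\sup_\theta\frac{\omega-m(\theta)}{\sigma(\theta)}.$$

We use three standard facts about regular families (Brown 1986). The function $\psi$ tends to infinity at any finite endpoint of $\Theta$. The function $m$ maps $\Theta$ onto the interior of the convex hull of the support. The tail probability $p_x(\theta):=\mathbb P_\theta(X>x)$ is continuous and nondecreasing in $\theta$.

Throughout, $\delta\in(0,1/2]$, $\delta_0\in(0,1/4]$, and $p\in(0,1/12]$. We define $N(p)$ as the smallest $n\ge1$ such that, for every $x$, some estimator $\hat p_n$ satisfies

$$\mathbb P_\theta\big(|\hat p_n-p_x(\theta)|>\delta p_x(\theta)\big)\le\delta_0\quad\text{for all }\theta\text{ with }p_x(\theta)\ge p.\tag{1}$$

The estimator may depend on the family and on $x,p,\delta,\delta_0$. The Chernoff bound for the naive estimator (Ahn et al. 2025, Section 2) gives

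$$N(p)\le\left\lceil\frac{3\log(2/\delta_0)}{\delta^2p}\right\rceil.\tag{2}$$

We abbreviate

$$L=\log(1/p),\qquad \ell=\log(1+\delta),\qquad R=\frac{1+\delta}{1-\delta},\qquad z=\Phi^{-1}(1-\delta_0/2),$$

where $\Phi$ is the standard normal distribution function. Note that $R\le3$ and $\log R\le2.2\,\delta$. Asymptotic statements refer to $p\to0$ with the family, $\delta$, and $\delta_0$ fixed, and $\asymp$ denotes equality up to constant factors.

The Kullback–Leibler divergence of $\mathbb P_s$ from $\mathbb P_t$ is

$$K(s,t)=\psi(t)-\psi(s)-(t-s)m(s)=\int_s^t(t-u)\sigma^2(u)\,du.\tag{3}$$

We measure the sensitivity of tail probabilities by

$$a_x(\theta):=\frac{\mathbb E_\theta[X\mid X>x]-m(\theta)}{\sigma(\theta)},\qquad A(p):=\sup\{a_x(\theta):p_x(\theta)\ge p\}.$$

Since $p_x(t)/p_x(s)=e^{\psi(s)-\psi(t)}\,\mathbb E_s[e^{(t-s)X}\mid X>x]$, Jensen's inequality gives

$$\log\frac{p_x(t)}{p_x(s)}\ge(t-s)\sigma(s)a_x(s)-K(s,t)\quad\text{for all }s,t\in\Theta.\tag{4}$$

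To *standardize at $\theta$* means to replace $X$ by $(X-m(\theta))/\sigma(\theta)$ and $\nu$ by the law of this variable under $\mathbb P_\theta$. The parameter $\theta+t/\sigma(\theta)$ then becomes $t$, so that $\psi(0)=m(0)=0$, $\sigma(0)=1$, and $K(0,t)=\psi(t)$. This leaves $N$, $A$, $\kappa$, and $b$ unchanged.

The following lemma is the usual two-point bound.

**Lemma 1.** If $p_x(s)\ge p$ and $p_x(t)>Rp_x(s)$, then $N(p)\ge\log(2/\delta_0)/(4K(s,t))$.

*Proof.* The intervals $[(1-\delta)p_x(\theta),(1+\delta)p_x(\theta)]$ for $\theta=s$ and $\theta=t$ are disjoint. An estimator satisfying (1) falls in the first with probability at least $1-\delta_0$ under $s$ and at most $\delta_0$ under $t$. By the data processing inequality and $\delta_0\le1/4$,

$$nK(s,t)\ge(1-2\delta_0)\log\frac{1-\delta_0}{\delta_0}\ge\frac12\log\frac{3}{4\delta_0}\ge\frac14\log\frac2{\delta_0}.\qquad\square$$

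**Remark 1** (The role of the worst case)**.** The quantity $N(p)$ is the sample size to plan for when one knows only the model and a lower bound on the target probability. The parameter that makes the problem hardest may change with $p$. We do not claim that the gaps hold at a fixed $\theta$ or on a restricted parameter set.

## 3 ONE-PARAMETER FAMILIES

### 3.1 Bounded Skewness

We begin with a one-sided version of the standard self-concordance estimates.

**Lemma 2.** Assume that $\kappa<\infty$, and standardize at any point. Then $\sigma(-t)\ge1/(1+kt)$ whenever $t\ge0$ and $-t\in\Theta$. Every $t\ge0$ with $kt<1$ lies in $\Theta$ and satisfies

$$\sigma(t)\le\frac1{1-kt},\qquad\psi(t)\le\frac{t^2}{2(1-kt)}.$$

Moreover, $A(p)\le\sqrt{2L}+kL$.

*Proof.* Integrating $(1/\sigma)'=-\gamma/2\ge-k$ gives both bounds on $\sigma$ within $\Theta$. Integrating twice more gives $m(t)\le t/(1-kt)$ and the bound on $\psi$. Since $\psi$ diverges at a finite endpoint, $\Theta$ contains every $t\ge0$ with $kt<1$.

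If $p_x(0)\ge p$, then (4) and $p_x(t)\le1$ give $a_x(0)\le(L+\psi(t))/t$. Choosing $t=\sqrt{2L}/(1+k\sqrt{2L})$ proves the last claim. $\square$

The *plug-in estimator* is $p_x(\hat\theta_n)$, where $m(\hat\theta_n)$ equals the sample mean $\bar X_n$. If $\bar X_n$ is an endpoint of $m(\Theta)$, we use the corresponding limit of $p_x$. The estimator is then a nondecreasing function of $\bar X_n$.

**Proposition 3.** Assume that $\kappa<\infty$. The plug-in estimator satisfies (1) for every $x$ when

$$n\ge2\left(\frac{A(p)+2}{\ell}+k\right)^2\log\frac2{\delta_0}.\tag{5}$$

Conversely, if $A(p)>3(1+k)$, then $N(p)\ge A(p)^2\log(2/\delta_0)/(36\delta^2)$.

*Proof.* Let $r=\ell/(A(p)+2)<1$ and $\varepsilon=r/(1+kr)$, so that (5) reads $n\varepsilon^2/2\ge\log(2/\delta_0)$. Suppose that

$$\theta_1<\theta_2,\qquad p_x(\theta_2)\ge p,\qquad p_x(\theta_2)\ge(1+\delta)p_x(\theta_1).\tag{6}$$

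We claim that both $K(\theta_1,\theta_2)$ and $K(\theta_2,\theta_1)$ exceed $\varepsilon^2/2$.

For $s\in[\theta_1,\theta_2]$, put $w(s)=(s-\theta_1)\sigma(s)$. By Lemma 2, applied at $s$, we have $\sigma\ge\sigma(s)/(1+kw(s))$ on $[\theta_1,s]$. Hence, by (3),

$$\min\{K(\theta_1,s),K(s,\theta_1)\}\ge\frac12\left(\frac{w(s)}{1+kw(s)}\right)^2.$$

Both divergences increase in $s$. If the claim fails, it follows that $w(s)\le r$ for all $s\in[\theta_1,\theta_2]$. Integrating the inequality

$$s-\theta_1\le(\theta_2-s)+\frac{(s-\theta_1)^2}{\theta_2-\theta_1}$$

against $\sigma^2(s)\,ds$ then gives $K(\theta_2,\theta_1)\le K(\theta_1,\theta_2)+r^2$. So $K(\theta_2,\theta_1)\le3r^2/2$, whichever of the two divergences is at most $\varepsilon^2/2$. Now (4), with $s=\theta_2$ and $t=\theta_1$, yields $\ell\le rA(p)+3r^2/2<\ell$. This contradiction proves the claim.

Fix $\theta$ with $p_x(\theta)\ge p$. If the estimator can exceed $(1+\delta)p_x(\theta)$, there is $\theta_2>\theta$ with $p_x(\theta_2)=(1+\delta)p_x(\theta)$, and such an error requires $\bar X_n\ge m(\theta_2)$. By the Chernoff bound and the claim, its probability is at most $e^{-nK(\theta_2,\theta)}\le\delta_0/2$. Likewise, if the estimator can fall below $(1-\delta)p_x(\theta)$, there is $\theta_1<\theta$ with $p_x(\theta_1)=(1-\delta)p_x(\theta)$. That error has probability at most $e^{-nK(\theta_1,\theta)}\le\delta_0/2$. This proves (1).

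For the converse, take $\theta$ and $x$ with $p_x(\theta)\ge p$ and $a:=a_x(\theta)>3(1+k)$. Standardize at $\theta$ and let $t=3\delta/a$. Then $kt\le1/2$, so $\psi(t)\le9\delta^2/a^2\le\delta/2$. By (4), $\log(p_x(t)/p_x(0))\ge2.5\,\delta>\log R$. Applying Lemma 1 and taking the supremum over $a$ completes the proof. $\square$

With the bound on $A(p)$ from Lemma 2, condition (5) has the same leading term as Proposition 1 of Ahn et al. (2025) when $\kappa=0$. When $\kappa=2$, it has the same leading term as their Propositions 3 and 4.

### 3.2 The Gaussian Lower Bound

We next prove the lower gap. The idea is to find a parameter at which the variance is nearly minimal over a long range of tilts, so that the tail there is at least as heavy as a Gaussian tail. Sudden increases of the variance obstruct this argument, but they make the problem harder for a different reason.

**Proposition 4.** Assume that $\kappa<\infty$ and $b=\infty$. Then

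$$\liminf_{p\to0}\frac{N(p)}{\log(1/p)}\ge\frac{8z^2}{\log^2R}.\tag{7}$$

For the Gaussian family with known variance, the limit exists and equals the right-hand side.

*Proof.* We distinguish two cases.

*Case 1: there are $\eta>0$ and pairs $\theta_i<\theta_i'$ with $\sigma(\theta_i')/\sigma(\theta_i)\to\infty$ and $\sigma(\theta_i')\ge\eta\,(m(\theta_i')-m(\theta_i))$.*

Standardize at $\theta_i'$, writing $\psi_i,m_i,\sigma_i$ for the resulting functions and $-\tau_i$ for the image of $\theta_i$. Since $\sigma_i(-\tau_i)\to0$, Lemma 2 forces $\tau_i\to\infty$. The functions

$$g_i(t):=-m_i(-t)=\int_0^t\sigma_i^2(-u)\,du$$

are increasing and bounded by $1/\eta$ on $[0,\tau_i]$. By Helly's selection theorem, we may assume that they converge pointwise to a bounded nondecreasing function $g$ on $[0,\infty)$.

Put $c=1/(2+2k)$ and take the threshold $x=-c$. Lemma 2 gives $g_i(1)\ge2c$. Therefore, $a_x(-t)\ge c/\sigma_i(-t)$ for $1\le t\le\tau_i$.

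Cantelli's inequality gives $p_x(0)\ge q:=c^2/(1+c^2)$, and the Cauchy–Schwarz inequality gives $a_x(0)\le q^{-1/2}$. Also, $\psi_i(-t)\le t/\eta$ on $[0,\tau_i]$. By (4),

$$\log p_x(-t)\ge-Ct\quad\text{for }1\le t\le\tau_i,\qquad C:=\log(1/q)+q^{-1/2}+1/\eta.$$

Fix $p$ so small that $h:=L/C\ge2$. For large $i$ and all $t\in[h/2,h]$, we have $p_x(-t)\ge p$, and hence $\sigma_i(-t)\ge c/A(p)$. Squaring, integrating, and letting $i\to\infty$, we obtain

$$g(h)-g(h/2)\ge\frac{c^2h}{2A(p)^2}.$$

The left-hand side tends to zero as $p\to0$. Thus $A(p)^2/L\to\infty$, and Proposition 3 gives $N(p)/L\to\infty$.

*Case 2: for every $\eta>0$ there is $C_\eta$ such that*

$$\sigma(\theta')\le\max\{C_\eta\sigma(\theta),\ \eta\,(m(\theta')-m(\theta))\}\quad\text{for all }\theta<\theta'.\tag{8}$$

Fix $\eta\in(0,1/2)$ and let $H=\sqrt{2L}$. We first select a parameter by an iteration of the kind used in Ekeland's (1974) variational principle. Since $b=\infty$, there is $\theta_0$ with $m(\theta_0)+HL\sigma(\theta_0)<\omega$. Given $\theta_j$, choose $\theta_{j+1}>\theta_j$ with

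$$m(\theta_{j+1})\le m(\theta_j)+H\sigma(\theta_j),\qquad\sigma(\theta_{j+1})<(1-1/L)\,\sigma(\theta_j),$$

if such a point exists. Summing a geometric series shows that $m(\theta_j)+H\sigma(\theta_j)\le m(\theta_0)+HL\sigma(\theta_0)$ for every $j$. So the $\theta_j$ stay in a compact subset of $\Theta$, where $\sigma$ is bounded away from zero, and the iteration stops. Standardize at its last point. Then $H<\omega$, and

$$\sigma(s)\ge1-1/L\quad\text{whenever }0\le m(s)\le H.\tag{9}$$

We next find a distant threshold with probability at least $p$. Let $y=(1-2\eta)H$ and $x=(1-2\eta)y$, and let $t$ solve $m(t)=y$. By (9), $s\le(1-1/L)^{-2}m(s)$ on $[0,t]$. Therefore,

$$ty\le(1+o(1))y^2,\qquad K(t,0)=\int_0^ts\,dm(s)\le(1+o(1))\frac{y^2}2.$$

For small $p$, (8) gives $\sigma(t)\le\eta y$, so that $\mathbb P_t(|X-y|<2\eta y)\ge3/4$. A change of measure gives

$$p_x(0)\ge\tfrac34e^{-K(t,0)-2\eta ty}\ge\tfrac34\exp\big(-(1+o(1))(1+4\eta)(1-2\eta)^2L\big).$$

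Since $(1+4\eta)(1-2\eta)^2<1$, we have $p_x(0)\ge p$ for all small $p$.

Finally, we compare many nearby parameters. Fix an integer $J\ge2$, and let $\Delta=(1+\eta)(\log R)/x$ and $s_j=j\Delta$. By Lemma 2 and (9), $\sigma\to1$ and $m\to0$ uniformly on $[0,J\Delta]$. For $1\le j\le J$ and small $p$, (4) gives

$$\log\frac{p_x(s_j)}{p_x(s_{j-1})}\ge\Delta x-o(1)>\log R.$$

Hence, no estimate is within relative error $\delta$ of two of the values $p_x(s_1),\dots,p_x(s_J)$.

Fix $v\in(0,2z)$, and suppose that $N(p)\le n:=\lfloor v^2/\Delta^2\rfloor$ along a sequence $p\to0$. Let $f_j$ be the joint density of $n$ samples under $s_j$, and let $\Lambda_j=\log(f_{j+1}/f_j)$. The $J$ events of successful estimation are disjoint, so

$$J(1-\delta_0)\le\int\max_{1\le j\le J}f_j\le1+\sum_{j=1}^{J-1}\int(f_j-f_{j+1})_+=1+\sum_{j=1}^{J-1}\mathbb E_{s_j}\big(1-e^{\Lambda_j}\big)_+.\tag{10}$$

For $|u|\le1$, (3) gives

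$$\log\mathbb E_{s_j}e^{u\Lambda_j}=n\big[K(s_j,s_j+u\Delta)-uK(s_j,s_j+\Delta)\big]\to\frac{v^2}2(u^2-u).$$

Thus $\Lambda_j$ converges in distribution to a normal variable with mean $-v^2/2$ and variance $v^2$. Each expectation in (10) therefore tends to $2\Phi(v/2)-1$, which is less than $1-\delta_0$. This contradicts (10) if $J$ was chosen large enough. Consequently,

$$\liminf_{p\to0}\frac{N(p)}L\ge\frac{2v^2(1-2\eta)^4}{(1+\eta)^2\log^2R}.$$

Letting $v\to2z$ and $\eta\to0$ proves (7).

*The Gaussian family.* We may take $\sigma=1$, and we have $k=0$. With probability $1-\delta_0$, $|\bar X_n-\theta|\le r:=z/\sqrt n$. On this event, apply (4) with $s$ the larger and $t$ the smaller of $\theta$ and $\bar X_n$. Together with Lemma 2, this gives

$$\left|\log\frac{p_x(\bar X_n)}{p_x(\theta)}\right|\le r\sqrt{2L}+\frac{r^2}2.$$

If the right-hand side is at most $\frac12\log R$, the estimator $\sqrt{1-\delta^2}\,p_x(\bar X_n)$ has relative error at most $\delta$. This holds for some $n=(1+o(1))\,8z^2L/\log^2R$. $\square$

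### 3.3 Unbounded Skewness

We now prove the upper gap. A single skewed member of the family is enough to force the naive rate at a given level $p$.

**Proposition 5.** If $\gamma(\theta)\ge48/\sqrt p$ for some $\theta$, then

$$N(p)\ge\frac{\log(2/\delta_0)}{102\,\delta p}.\tag{11}$$

*Proof.* Standardize at $\theta$, and write $\gamma$ for the skewness there. Since $e^u\ge1+u+u^2/2+u^3/6$ for all real $u$,

$$e^{\psi(t)}\ge1+\gamma t^3/6.\tag{12}$$

The function $\psi$ is unbounded on $\Theta\cap[0,\infty)$. This follows from regularity if $\sup\Theta<\infty$, and from (12) otherwise. So there is $t>0$ with $e^{\psi(t)}=1+8p$. By (12), $t^3\le48p/\gamma\le p^{3/2}$, that is, $t^2\le p$.

Take $x=1/t$. Chebyshev's inequality gives $p_x(0)\le p$. The function $1+u+u^2$ is positive everywhere and is at least $e^u$ for $u\le1$. Hence $\mathbb E_0[e^{tX};X\le x]\le1+t^2\le1+p$, and

$$p_x(t)\ge1-\frac{1+p}{1+8p}\ge4p.$$

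Let $J$ be the largest integer with $R^J<4$. Then $J\ge1$ and $2J\ge J+1\ge\log4/\log R$, so $J\ge(\log2)/(2.2\,\delta)$. By continuity, there are $0\le s_0<\dots<s_J\le t$ with $p_x(s_j)=4^{j/J}p$. Since $m\ge0$ on $[0,t]$,

$$\sum_{j=1}^JK(s_{j-1},s_j)\le\psi(s_J)-\psi(s_0)\le8p.$$

Some term of the sum is at most $8p/J$, and the corresponding tail probabilities have ratio $4^{1/J}>R$. Lemma 1 gives $N(p)\ge J\log(2/\delta_0)/(32p)$, which implies (11). $\square$

The bounds (2) and (11) differ by a factor of order $1/\delta$. The next result removes this factor along a sequence of levels.

**Proposition 6.** There is a universal constant $c>0$ with the following property. If $\kappa=\infty$, there is a sequence $p_i\to0$, depending only on the family, such that

$$N(p_i)\ge\frac{c\log(2/\delta_0)}{\delta^2p_i}.$$

*Proof.* For $\delta>1/12$, this follows from Proposition 5 for any sequence, so let $\delta\le1/12$. Standardize at a point of large skewness $\gamma$. Let $t_j$ be the first $t\ge0$ with $\sigma(t)=2^j$. If there is no such point, set $t_j=\infty$; regularity then implies $\sup\Theta=\infty$. While $t_j$ is finite, put $h_j=2^j(t_{j+1}-t_j)$.

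For $0<t<\min\{t_1,1/2\}$, (12) gives $1+\gamma t^3/6\le e^{2t^2}\le1+4t^2$. Hence $h_0\le24/\gamma$ once $\gamma>48$.

Suppose that $h_{j+1}<h_j/2$ for all $j$. Then $t_{j+1}-t_j\le4^{-j}h_0$ and $m(t_{j+1})-m(t_j)\le4h_0$. So the $t_j$ have a finite limit and the values $\psi(t_j)$ are bounded. By regularity, the limit lies in $\Theta$, which contradicts $\sigma(t_j)\to\infty$.

Let $j$ therefore be the first index with $h_{j+1}\ge h_j/2$, and put $r=2h_j\le48/\gamma$. After standardizing at $t_{j+1}$, we have $\sigma(-r)=1/2$ and $\sigma\le2$ on $[-r,r/4]$. On this interval,

$$\mathbb E_0[X^2e^{tX}]=e^{\psi(t)}\big(\sigma^2(t)+m^2(t)\big)\le e^{2r^2}\big(\sigma^2(t)+16r^2\big).$$

Take $x=1/r$. If $\gamma$ exceeds a universal constant, it follows that

$$\mathbb E_0[X^2;X\le x]\le e\,\mathbb E_0[X^2e^{-rX}]\le\frac34,\qquad\mathbb E_0[X^4;X>x]\le\frac{32}{r^2}\,\mathbb E_0[X^2e^{rX/4}]\le\frac{160}{r^2}.$$

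Let $p=p_x(0)$. Since $\mathbb E_0[X^2;X>x]\ge1/4$, the Cauchy–Schwarz and Chebyshev inequalities give $r^2/2560\le p\le r^2$.

For $t=3\delta r\le r/4$, we have $\psi(t)\le18\delta^2r^2$. By (4), $\log(p_x(t)/p_x(0))\ge3\delta-18\delta^2r^2>\log R$. Lemma 1 now gives

$$N(p)\ge\frac{\log(2/\delta_0)}{72\,\delta^2r^2}\ge\frac{\log(2/\delta_0)}{72\cdot2560\,\delta^2p}.$$

The level $p$ does not depend on $\delta$ or $\delta_0$, and it tends to zero as $\gamma\to\infty$. $\square$

### 3.4 The Classification

Combining the preceding bounds gives our main result.

**Theorem 7.** Every regular one-parameter exponential family, as defined in Section 2, satisfies exactly one of the following.

(i) $b<\infty$. Then $N(p)$ is bounded as $p\to0$.

(ii) $b=\infty$ and $\kappa<\infty$. Then

$$(1-o(1))\frac{8z^2L}{\log^2R}\le N(p)\le(1+o(1))\frac{2\log(2/\delta_0)}{\log^2(1+\delta)}\Big(\sqrt{2L}+\frac{\kappa L}2\Big)^2.$$

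(iii) $\kappa=\infty$. Then, for every $p\le1/12$,

$$\frac{\log(2/\delta_0)}{102\,\delta p}\le N(p)\le\left\lceil\frac{3\log(2/\delta_0)}{\delta^2p}\right\rceil,$$

and the upper bound is tight up to a universal constant along a sequence $p\to0$.

*Proof.* A standardized variable that is at most $b$ has third moment at most $b$. Hence $\kappa\le b$, and the three cases are exclusive and exhaustive. Since also $A(p)\le b$, Proposition 3 gives (i). Lemma 2 and Propositions 3 and 4 give (ii). The bound (2) and Propositions 5 and 6 give (iii). $\square$

**Remark 2** (One level controls all levels)**.** Suppose that $N(p_0)<\log(2/\delta_0)/(102\,\delta p_0)$ at a single level $p_0\le1/12$. Proposition 5 gives $\kappa\le48/\sqrt{p_0}$. The plug-in estimator then needs only $O(\log^2(1/p))$ samples at every level $p$, with a constant that depends only on $p_0$, $\delta$, and $\delta_0$.

## 4 MULTIPARAMETER FAMILIES

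In this section, $\mathbb P_\theta(dy)=e^{\langle\theta,T(y)\rangle-\psi(\theta)}\nu(dy)$ on an arbitrary sample space. We assume that $T\in\mathbb R^d$ is not concentrated on an affine hyperplane and that $\Theta=\{\psi<\infty\}$ is nonempty and open. There is no longer a distinguished tail, so we define $N_*(p)$ like $N(p)$, with an arbitrary event $B$ in place of $\{X>x\}$. Let $\kappa_*\ge0$ be the supremum of the skewness of $\langle u,T\rangle$ under $\mathbb P_\theta$ over all $\theta\in\Theta$ and $u\ne0$.

**Proposition 8.** If $\kappa_*=\infty$, then $N_*(p)$ satisfies (2) and (11), so $N_*(p)\asymp1/p$. If $\kappa_*<\infty$, then $N_*(p)$ satisfies (7), and

$$N_*(p)\le\left\lceil\frac{1296\,(\sqrt L+\kappa_*L)^2}{\log^2(1+\delta)}\log\frac{5^d}{\delta_0}\right\rceil.\tag{13}$$

The lower bounds use only events of the form $\{\langle u,T\rangle>x\}$.

*Proof.* Along a line $\theta+\mathbb Ru$, the variable $X=\langle u,T\rangle$ follows a regular one-parameter family. Likelihood ratios along the line are functions of $X$. Our lower bounds depend on the data only through these ratios, so they apply even when the full observations are available. If $\kappa_*=\infty$, Proposition 5 gives (11), while (2) holds for any event.

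Now let $\kappa_*<\infty$. One of $X$ and $-X$ has $b=\infty$. This is clear if $X$ is unbounded. If $X$ is bounded, the parameter ranges over the whole line and $\sigma^2$ is integrable on it. Then $\sigma\to0$ along a sequence of parameters tending to $-\infty$, while $\omega-m$ increases. In both cases, Proposition 4 gives (7).

For (13), we use the standard localization argument for self-concordant losses; see Ostrovskii and Bach (2021). After an affine change, the true parameter is $0$, $\psi(0)=0$, and $T$ has mean zero and identity covariance. Let $\rho=1/(L^{-1/2}+\kappa_*)$. Along each line through the origin, $|(1/\sigma)'|\le\kappa_*/2$. Integrating as in Lemma 2 gives

$$|v|^2/3\le\psi(v)\le|v|^2\quad\text{for }|v|\le\rho.$$

Put $r=\ell\rho/(3L)$, and let $\bar T_n$ be the sample mean of $T$. The unit sphere has a $1/2$-net of at most $5^d$ points. If $|\bar T_n|\ge r/3$, then $\langle u,\bar T_n\rangle\ge r/6$ for some $u$ in the net. The Chernoff bound with parameter $r/12$ gives

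$$\mathbb P_0(|\bar T_n|\ge r/3)\le5^de^{-nr^2/144},$$

which is at most $\delta_0$ when $n$ is the right-hand side of (13). Outside this event, the concave function $\langle v,\bar T_n\rangle-\psi(v)$ vanishes at $0$ and is negative on $|v|=r$. So the maximum likelihood estimator $\hat v$ exists and satisfies $|\hat v|<r$.

Let $\mathbb P_0(B)\ge p$ and $G(v)=\log\mathbb E_0[e^{\langle v,T\rangle}\mid B]$. This function is convex, $G(0)=0$, and $G(v)\le L+\psi(v)\le2L$ for $|v|\le\rho$. Convexity gives $-G(-v)\le G(v)\le2L|v|/\rho$ on that ball. Since $\rho^2\le L$,

$$\left|\log\frac{\mathbb P_{\hat v}(B)}{\mathbb P_0(B)}\right|=|G(\hat v)-\psi(\hat v)|\le\frac{3Lr}\rho=\ell.$$

Thus $\mathbb P_{\hat v}(B)$ has relative error at most $\delta$. $\square$

## 5 EXAMPLES

We first place some familiar models in the classification.

| Model | Relevant quantity | Sample complexity |
|---|---|---|
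| Density $\theta y^{\theta-1}$ on $(0,1)$, statistic $\log y$ | $b=1$ | $N\asymp1$ |
| Gaussian, known variance | $\kappa=0$ | $N\sim8z^2L/\log^2R$ |
| Exponential; Pareto with known threshold | $\kappa=2$, $A(p)=L$ | $N\asymp L^2$ |
| Gaussian, unknown mean and variance | $\kappa_*=2\sqrt2$ | $N_*\asymp L^2$ |
| Bernoulli; Poisson; geometric | $\kappa=\infty$ | $N\asymp1/p$ |
| Gamma, unknown shape and rate | $\kappa_*=\infty$ | $N_*\asymp1/p$ |

In the third row, $A(p)=L$ follows from memorylessness. In the fourth row, if $Z$ is standard normal and $aZ^2+cZ$ has variance one, its skewness is $6a-4a^3$ with $|a|\le1/\sqrt2$. The lower bound in that row follows from Proposition 3 for the scale subfamily, because the upper $p$-quantile of $Z^2$ is asymptotic to $2L$.

In the last row, the subfamily with fixed shape $\alpha$ has skewness $2/\sqrt\alpha$. So the lower bound of order $1/p$ already holds for the events $\{X>x\}$. Enlarging the exponential model to the full gamma model therefore removes its worst-case advantage in rate over the naive estimator.

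On the other hand, every log-concave law has skewness at most 2 (Bubeck and Eldan 2015, Lemma 2), and tilting preserves log-concavity. The bound of Ahn et al. (2025) for the exponential distribution thus holds, to leading order, for every regular one-parameter family in which $\nu$ has a log-concave density.

The next result, together with the exponential family, shows that every exponent of $\log(1/p)$ in $[1,2]$ occurs.

**Proposition 9.** Let $\nu(dy)=e^{-|y|^\alpha}dy$ with $1<\alpha\le2$. Then $N(p)\asymp\log^{2/\alpha}(1/p)$.

*Proof.* The constants $c,C$ below depend only on $\alpha$. Let $y_0$ be the mode of $\mathbb P_\theta$, and put $M=\max\{1,|y_0|\}$ and $s=M^{1-\alpha/2}$. By Taylor's formula, $V=(X-y_0)/s$ has density proportional to $e^{-W(v)}$, where

$$W(v)=\alpha(\alpha-1)s^2v^2\int_0^1(1-u)\,|y_0+usv|^{\alpha-2}\,du\ \asymp\ v^2\left(\frac{|y_0|+s|v|}M\right)^{\alpha-2}.$$

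The comparison holds because the integral is positive, continuous, and homogeneous of degree $\alpha-2$ in $(y_0,sv)\ne(0,0)$.

For $|v|\ge1$, the ratio in parentheses lies in $[1,2|v|]$, so $c|v|^\alpha\le W(v)\le Cv^2$. By convexity, $0\le W\le C$ on $[-1,1]$. Hence, uniformly in $\theta$, the density of $V$ is at least $c$ on $[-1,1]$ and at most $Ce^{-c|v|^\alpha}$ everywhere. It follows that $\kappa<\infty$ and $A(p)\le CL^{1/\alpha}$.

The upper $p$-quantile of $\mathbb P_0$ is asymptotic to $L^{1/\alpha}$, so $A(p)\asymp L^{1/\alpha}$. Proposition 3 completes the proof. $\square$

Finally, regularity cannot be dropped. For the tempered Pareto family below, $\Theta=(-\infty,0]$ is not open, and every power of $1/p$ with exponent in $(0,1)$ occurs.

**Proposition 10.** Let $\nu(dy)=y^{-1-\alpha}dy$ on $(1,\infty)$ with $\alpha>2$. Then $N(p)\asymp p^{-2/\alpha}$.

*Proof.* All variances are finite, so (3), (4), and Lemma 1 remain valid. The constants below depend only on $\alpha$ and $\delta$. With $s=1+|\theta|$, the variable $s(X-1)$ has density proportional to $(1+v/s)^{-1-\alpha}e^{-|\theta|v/s}$ on $v>0$. Uniformly in $\theta$, this function is at least $c$ on $(0,1]$ and at most $C(1+v)^{-1-\alpha}$. Hence $\sigma(\theta)\asymp1/(1+|\theta|)$ and $A(p)\le Cp^{-1/\alpha}$.

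Take $\theta_1,\theta_2$ as in (6), and let $w=(\theta_2-\theta_1)/(1+|\theta_2|)$. If $w\le1$, both divergences between them are of order $w^2$. Then (4) gives $\ell\le Cwp^{-1/\alpha}+Cw^2$, so $w\ge cp^{1/\alpha}$. If $w>1$, restricting the integral in (3) to $[\theta_2-1-|\theta_2|,\theta_2]$ shows that both divergences are at least $c$. In either case, they are at least $cp^{2/\alpha}$. The Chernoff argument in Proposition 3, with $\hat\theta_n=0$ when $\bar X_n\ge m(0)$, gives $N(p)=O(p^{-2/\alpha})$.

For the lower bound, $p_x(0)=x^{-\alpha}$, while as $x\to\infty$,

$$x^\alpha p_x(-2/x)\to c_1:=\int_1^\infty\alpha u^{-1-\alpha}e^{-2u}\,du\in(0,1/3).$$

Take $x=(c_1/(2p))^{1/\alpha}$. For small $p$, Lemma 1 applies to the parameters $-2/x$ and $0$. Since $K(-2/x,0)\le Cx^{-2}$, the result follows. $\square$

## 6 CONCLUSION

We classified the worst-case sample complexity of tail probability estimation in regular one-parameter exponential families. Apart from a bounded case that requires a finite right endpoint, the complexity either lies between the Gaussian rate $\log(1/p)$ and the exponential rate $\log^2(1/p)$, or has the naive order $1/p$. The same alternative holds for regular multiparameter families when all events are allowed. Whether a model has a logarithmic rate or the naive rate can be decided from the skewness of its sufficient statistic, before any data are collected.

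These conclusions assume a correctly specified model and its full natural parameter space. With unbounded skewness, our bounds match in $p$ and $\delta_0$ at every level, but in $\delta$ only along a sequence of levels. Proposition 10 shows that nonregular families admit further rates, and we have not classified those.
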